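\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\e}{\varepsilon}

\begin{document}
\title[Correcting nearly nonexpansive mappings]{When can a sequence of nearly
nonexpansive mappings be replaced by a sequence of nonexpansive mappings?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C$ be a bounded closed convex subset of a real Banach space $X$, and let
$T_n:C\to X$ satisfy $\|T_nx-T_ny\|\le\|x-y\|+a_n$ with $a_n\to0$. We ask
whether there are nonexpansive mappings $S_n$ such that
\[ \sup_{x\in C}\|T_nx-S_nx\|\to0. \]
For $X=\ell_p(E)$, $1\le p<\infty$, this is always possible if and only if $X$
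is a Hilbert space. When $p\ne2$, it can happen that no Lipschitzian
approximation does asymptotically better than the zero mapping. A uniformly
convex space in which the answer is positive must have every type below $2$ and
every cotype above $2$. In Hilbert spaces we find the exact worst-case
deviation on a ball, and the sharp order of the deviation when the common fixed
points have to be kept.
\end{abstract}
\maketitle

\section{Introduction}

All spaces below are real. The letter $X$ stands for a Banach space and $H$ for
a Hilbert space. For $C\subset X$ and $a\ge0$, we call $T:C\to X$
\emph{$a$-nearly nonexpansive} if
\[ \|Tx-Ty\|\le\|x-y\|+a,\quad\forall x,y\in C. \]
The case $a=0$ gives the nonexpansive mappings. If each $T_n$ is $a_n$-nearly
nonexpansive and $a_n\to0$, then $\{T_n\}$ is a \emph{sequence of nearly
nonexpansive mappings}. Two mappings are compared on a set $B$ through their
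deviation
\[ \D_B(T,S)=\sup\{\|Tx-Sx\|:x\in B\}. \]

In 2011, Wong, Sahu and Yao \cite{WSY} used such sequences to solve variational
inequalities in Banach spaces. They observed that $T_n$ tends uniformly to a
nonexpansive mapping if $\sum_n\D_C(T_n,T_{n+1})<\infty$. In 2012, Sahu, Kang
and Sagar \cite{SKS} studied a projection method for these sequences in Hilbert
spaces. In 2014, Karahan and \"Ozdemir \cite{KO} extended it to hierarchical
fixed point problems by means of the scheme
\begin{equation}\label{iter}
\begin{cases}
y_n=P_C[\beta_nS_0x_n+(1-\beta_n)x_n],\\
x_{n+1}=P_C[\alpha_nfx_n+(I-\alpha_nF)T_ny_n].
\end{cases}
\end{equation}
Here $S_0$ is nonexpansive, $f$ is Lipschitzian, and $F$ is Lipschitzian and
strongly monotone. They obtained strong convergence to a common fixed point of
the $T_n$ under several conditions, among them $a_n=o(\alpha_n)$ and
$\D_B(T_n,T_{n+1})=o(\alpha_n)$ for bounded $B$.

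The motivation in \cite{KO} is that this class of sequences is wider than the
class of sequences of nonexpansive mappings. It is natural to ask whether it is
still wider when deviations tending to zero are ignored. We say that $X$ has the
\emph{correction property} if, for every nonempty bounded closed convex
$C\subset X$ and every sequence of nearly nonexpansive mappings $T_n:C\to X$,
there are nonexpansive mappings $S_n:C\to X$ with
\[ \lim_{n\to\infty}\D_C(T_n,S_n)=0. \]

Three positive cases follow from classical tools. Finite-dimensional spaces have
the property by compactness, and $\ell_\infty$ has it by McShane's formula.
Hilbert spaces have it by the usual way of deriving Lipschitzian approximations
from Kirszbraun's theorem (see \cite{Min} and \cite[Chapters 1, 2]{BL}), which
gives the deviation $(a\operatorname{diam}C+a^2/2)^{1/2}$.

The closest negative results that we know concern almost extension from nets.
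In 1987, Bourgain \cite{Bou} showed that a $1$-Lipschitzian mapping on an
$a$-net of a $d$-dimensional sphere lies within $O(da)$ of an
$O(1)$-Lipschitzian mapping, and that some dependence on $d$ is necessary.
Naor \cite{Naor} later showed that the factor $d$ is essentially optimal. In
their examples the target space varies with the parameters. For instance, they
use Mazur maps from $\ell_p$ to $\ell_q$ with $q$ approaching $p$.

In this paper the space is fixed, and we prove that the correction property is
very restrictive. Among the spaces $\ell_p(E)$ with $p<\infty$, it characterizes
Hilbert spaces isometrically (Theorem \ref{T1}). Among all spaces of nontrivial
type, it forces every type $p<2$ and every cotype $q>2$ (Theorem \ref{T2}). The
counterexamples are affine mappings between two parallelepipeds which are
comparable at large distances but have edges of different lengths. They combine
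Rosenthal's sums of independent random variables \cite{Ros} with estimates on
the discrete cube in the spirit of Enflo \cite{Enf}. For Hilbert spaces we
compute the optimal deviation exactly (Theorem \ref{T3}), using the Markov chain
duality that Ball \cite{Ball} introduced for Lipschitz extension. Finally, we
find the cost of keeping the common fixed points (Theorem \ref{T4}) and apply
this to \eqref{iter}.

\section{Preliminaries}

We write $Q=[-1,1]^d$ and $|x|=(d^{-1}\sum_ix_i^2)^{1/2}$ for $x\in\R^d$. The
letter $\e$ denotes a uniformly distributed point of $\{-1,1\}^d$, and $\e^i$ is
obtained from $\e$ by changing the $i$th sign. The $L_p$ norm of a standard
Gaussian variable is $\gamma_p$. For a linear map $v:\ell_2^N\to X$ we put
$\ell(v)=(\E\|vg\|^2)^{1/2}$, where $g$ is a standard Gaussian vector. Then
$\|v\|\le\ell(v)$, and $\ell(vP)\le\ell(v)$ for orthogonal projections $P$.

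For type and cotype we refer to \cite{MS}. Uniformly convex spaces and uniformly
smooth spaces have nontrivial type, that is, some type $p>1$. If $X^*$ has type
$p$, then $X$ has cotype $p/(p-1)$.

The first lemma is the classical device mentioned in the introduction.

\begin{lemma}\label{lift}
Let $C\subset H$, $U:C\to H$ and $h:C\to[0,\infty)$. Assume that
\[ \|Ux-Uy\|^2\le\|x-y\|^2+h(x)^2+h(y)^2,\quad\forall x,y\in C. \]
Then some nonexpansive $S:H\to H$ satisfies $\|Sx-Ux\|\le h(x)$ on $C$.
\end{lemma}

\begin{proof}
The mapping $(x,h(x)e_x)\mapsto Ux$ is nonexpansive on a subset of
$H\oplus_2\ell_2(C)$. Extend it to the whole space by Kirszbraun's theorem, and
let $Sx$ be its value at $(x,0)$.
\end{proof}

\begin{lemma}\label{local}\cite{MP,Pis,FT,MS}
Let $X$ be infinite-dimensional.

\emph{(a)} If $p$ is the supremum of the types of $X$, then for every $N$ there
are subspaces of $X$ that are $2$-isomorphic to $\ell_p^N$ and to $\ell_2^N$.

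If $X$ has nontrivial type, then it has some cotype $q<\infty$, and there is a
constant $K_0$ with the following properties.

\emph{(b)} If $\xi\in\R^N$ has independent, identically distributed, symmetric
coordinates, then $(\E\|v\xi\|^2)^{1/2}\le K_0\|\xi_1\|_{q+1}\,\ell(v)$ for every
$v:\ell_2^N\to X$.

\emph{(c)} For every $u:\ell_2^N\to X^*$ there is $v:\ell_2^N\to X$ with
$\ell(v)\le1$ and $\sum_k\langle ve_k,ue_k\rangle\ge\ell(u)/K_0$.

\emph{(d)} For every $d$ there are linear maps $U:\R^d\to X$ and
$\Lambda:\R^d\to X^*$ with $\|Ux\|,\|\Lambda x\|\le K_0|x|$ and
$\langle Ux,\Lambda x\rangle=|x|^2$.
\end{lemma}

Part (a) consists of the theorems of Maurey--Pisier and Dvoretzky, (b) is the
Maurey--Pisier comparison of random sums, and (c) is Pisier's $K$-convexity
theorem. Part (d) says that $X$ contains uniformly complemented copies of
$\ell_2^d$. The next lemma is a case of the convex Poincar\'e inequality.

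\begin{lemma}\label{var}\cite[Section 3.5]{BLM}
If $\xi\in\R^N$ has independent coordinates with values in $[-b,b]$, then
$\operatorname{Var}\|v\xi\|\le4b^2\|v\|^2$ for every $v:\ell_2^N\to X$.
\end{lemma}

\begin{lemma}\label{sch}\cite{Sch}
Let $\psi:[0,\infty)\to[0,\infty)$ be a Bernstein function, that is, a
continuous function whose derivative is completely monotone on $(0,\infty)$.
Then there is $\Phi:\ell_2\to\ell_2$ with
$\|\Phi x-\Phi y\|^2=\psi(\|x-y\|^2)-\psi(0)$.
\end{lemma}

\begin{lemma}\label{edge}
Let $J:\R^d\to X$ and $\Lambda:\R^d\to Y^*$ be linear, where $Y$ is a Banach
space. If $S:J(Q)\to Y$ is $L$-Lipschitzian, then
\[ \E\langle SJ\e,\Lambda\e\rangle\le L\sum_i\|Je_i\|\,\|\Lambda e_i\|. \]
\end{lemma}

\begin{proof}
The left side equals
$\frac12\sum_i\E\,\e_i\langle SJ\e-SJ\e^i,\Lambda e_i\rangle$.
\end{proof}

We now define the two parallelepipeds. Let $\zeta$ be uniformly distributed on a
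finite symmetric set of unit vectors of a Banach space $E$. Let $G$ be a centered
Gaussian vector with the same covariance. Let $\Omega$ be the finite probability
space carrying independent copies $\zeta_1,\dots,\zeta_m$ of $\zeta$ and,
independently, indices $i_1,\dots,i_m$ drawn independently and uniformly from
$\{1,\dots,d\}$. With $r$ uniform on $\{-1,1\}^d$, put
\[
Vx=\frac1{\sqrt m}\sum_{j=1}^mx_{i_j}\zeta_j\in L_p(\Omega;E),\qquad
Wx=\frac1{\sqrt d}\sum_{i=1}^dx_ir_i\in L_p(\{-1,1\}^d).
\]
Both maps are linear and injective on $\R^d$.

\begin{lemma}\label{clt}
Let $1\le p<\infty$. Then
\begin{gather}
\lim_{m\to\infty}\ \sup_d\sup_{x\in2Q}
 \big|\,\|Vx\|_p-\|G\|_p|x|\,\big|=0,\label{cV}\\
\lim_{d\to\infty}\ \sup_{x\in2Q}\big|\,\|Wx\|_p-\gamma_p|x|\,\big|=0.\label{cW}
\end{gather}
The norm $\|Ve_i\|_p$ does not depend on $i$, and for fixed $m$
\begin{equation}\label{micro}
\lim_{d\to\infty}d\,\|Ve_i\|_p^p=m^{1-p/2}.
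\end{equation}
\end{lemma}

\begin{proof}
For \eqref{cV} it suffices to consider $m\to\infty$ along a sequence of points
$x$, in varying dimensions, with $|x|\to\sigma$. The vectors $x_{i_j}\zeta_j$ are
independent, centered and uniformly bounded, and their covariance is that of
$|x|G$. By Lindeberg's theorem, $Vx\to\sigma G$ in distribution. Hoeffding's
inequality, applied coordinatewise in the span of the values of $\zeta$, bounds
all moments uniformly. So the $p$th moments converge. The proof of \eqref{cW} is
the same.

Exactly one of the indices $i_j$ equals $i$ with probability $m/d+O(d^{-2})$,
and more than one does with probability $O(d^{-2})$. This gives \eqref{micro}.
\end{proof}

\section{Main Results}

We begin with the isometric characterization.

\begin{theorem}\label{T1}
Let $1\le p<\infty$ and let $E\ne\{0\}$ be a Banach space. Then $\ell_p(E)$ has
the correction property if and only if $p=2$ and $E$ is a Hilbert space.

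If $p\ne2$, there are a closed convex subset $C$ of the unit ball of $\ell_p(E)$
and a sequence of nearly nonexpansive affine mappings $T_n:C\to C$ such that
\[ \liminf_{n\to\infty}\D_C(T_n,S_n)\ge1\ge\sup_n\D_C(T_n,0) \]
whenever each $S_n:C\to\ell_p(E)$ is $n$-Lipschitzian.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma \ref{lift} with
$h^2=a_n\operatorname{diam}C+a_n^2/2$. The rest of the proof has four steps.

In the first two steps, $\zeta$ is a random sign. Fix $\eta\in(0,1)$ and $L>0$.
Fix $m$ so that the error in \eqref{cV} is at most $\eta$, and let $d$ be so
large that the same holds in \eqref{cW}. Then $V(Q)$ and $W(Q)$ consist of
vectors of norm at most $\gamma_p+\eta$. Moreover, both $VW^{-1}:W(Q)\to V(Q)$
and its inverse are $2\eta$-nearly nonexpansive. We show that, for large $d$,
one of these mappings has deviation at least $\gamma_p-2\eta$ from every
$L$-Lipschitzian mapping.

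\textbf{Step 1.} Let $p>2$. Let $S:W(Q)\to L_p(\Omega)$ be $L$-Lipschitzian,
with deviation $\delta$ from $VW^{-1}$. Put $f(\e,\omega)=(SW\e)(\omega)$. Let
$\e^\omega$ be obtained from $\e$ by changing the signs on the set
$\{i_1,\dots,i_m\}$ determined by $\omega$. The transformation
$(\e,\omega)\mapsto(\e^\omega,\omega)$ preserves the product measure and changes
the sign of $(V\e)(\omega)$. Taking $L_p$ norms in both variables, we get
\[ 2(\gamma_p-\eta)\le2\delta+\|f(\e^\omega,\omega)-f(\e,\omega)\|_p. \]
For fixed $\omega$, change the signs one at a time. There are at most $m$ of
them, so the $p$th power of the last term is at most
\[
m^{p-1}\sum_{i=1}^d\E\,|f(\e^i,\omega)-f(\e,\omega)|^p
\le m^{p-1}d\,(2Ld^{-1/2})^p .
\]
This tends to zero with $d$. Hence $\delta\ge\gamma_p-2\eta$ for large $d$,
uniformly in $S$.

\textbf{Step 2.} Let $p<2$. Let $S:V(Q)\to L_p(\{-1,1\}^d)$ be $L$-Lipschitzian,
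with deviation $\delta$ from $WV^{-1}$. Put
\[ f(\e,r)=(SV\e)(r),\qquad Z=\sum_i\e_ir_i,\qquad \varphi(k)=\E[f\mid Z=k]. \]
Conditional expectation is a contraction on $L_p$, so
\begin{equation}\label{phi}
\|\varphi(Z)-Z/\sqrt d\,\|_p\le\delta .
\end{equation}
For fixed $r$, the levels $Z=k$ and $Z=k+2$ of the discrete cube are joined by
$N_k=\frac{d-k}2\binom d{(d+k)/2}$ edges. The endpoints of a uniformly chosen
such edge are uniform on their levels. Hence $\varphi(k+2)-\varphi(k)$ is the
mean increment of $f(\cdot,r)$ along these edges, averaged over $r$.

Fix $M>0$. For $|k|\le M\sqrt d$ and large $d$, Stirling's formula gives
$N_k\ge c_M2^d\sqrt d$ with $c_M>0$. The cube has $d2^{d-1}$ edges. Along each of
them, the absolute increment of $f$ has mean over $r$ at most $2L\|Ve_1\|_p$.
Thus the oscillation of $\varphi$ on $|k|\le M\sqrt d$ is at most
$c_M^{-1}L\sqrt d\,\|Ve_1\|_p$, which tends to zero by \eqref{micro}.

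Since $Z$ is symmetric, \eqref{phi} also holds with $-Z$ in place of $Z$.
Subtracting the two expressions on the event $|Z|\le M\sqrt d$, we obtain
\[ \delta\ge\big\|d^{-1/2}Z\,\mathbf 1_{\{|Z|\le M\sqrt d\}}\big\|_p-o(1), \]
uniformly in $S$. By the central limit theorem, the right side exceeds
$\gamma_p-2\eta$ if first $M$ and then $d$ is large.

\textbf{Step 3.} Let $p=2$, and suppose that the norm of $E$ does not come from
an inner product. By the Jordan--von Neumann theorem, $E$ contains a
non-Euclidean plane. Let $|\cdot|_0\le\|\cdot\|$ be the Euclidean norm defined by
the ellipse of least area containing the unit ball of this plane. By John's
theorem there are linearly independent $v_1,v_2$ with $|v_j|_0=\|v_j\|=1$.

Let $\zeta$ be uniform on $\{\pm v_1,\pm v_2\}$. Then $G$ has a positive density
on the plane, and the two norms differ on an open set. Therefore
\[ \kappa^2:=\E\|G\|^2>\E|G|_0^2=1. \]
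For large $m$, \eqref{cV} shows that $\kappa WV^{-1}:V(Q)\to L_2(\{-1,1\}^d)$ is
$\eta$-nearly nonexpansive. Its domain and range consist of vectors of norm at
most $\kappa+\eta$. If a nonexpansive $S$ has deviation $\delta$ from it, then
Lemma \ref{edge} and \eqref{micro} give
\[ \kappa-\delta\le\E\langle SV\e,W\e\rangle\le\sqrt d\,\|Ve_1\|_2\to1 . \]
So $\delta\ge\kappa-1-\eta$ for large $d$.

\textbf{Step 4.} We assemble the examples. Rescale them so that their domains and
ranges lie in unit balls, and let $\eta\to0$. We obtain compact convex sets
$C_n\ni0$ and linear maps $\Theta_n$ which are $a_n$-nearly nonexpansive on
$C_n$, with $a_n\to0$. If $p\ne2$, their distance from the $n$-Lipschitzian
mappings tends to $1$. If $p=2$, their distance from the nonexpansive mappings
has lower limit at least $1-1/\kappa>0$.

Each space used above embeds isometrically in a finite block of coordinates of
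$\ell_p(E)$. For a scalar space we multiply by a unit vector of $E$, and by the
Hahn--Banach theorem the resulting copy is the range of a norm-one projection.
Place all the sets $C_n$ and $\Theta_nC_n$ in pairwise disjoint blocks, and let
$C$ be the closed convex hull of their union. The coordinate projection $P_n$
onto the block of $C_n$ maps $C$ onto $C_n$. Thus $T_n=\Theta_nP_n$ is an
$a_n$-nearly nonexpansive affine self-mapping of $C$.

Given $S_n:C\to\ell_p(E)$, restrict it to $C_n$ and project it onto the target
space of $\Theta_n$. This increases neither its Lipschitz constant nor its
deviation. The theorem follows.
\end{proof}

The mappings just constructed tend pointwise to $0$, and $0$ is the only fixed
point of each of them. So a pointwise limit whose fixed points are exactly the
common fixed points, as assumed in \cite{KO}, does not help.

\begin{corollary}\label{C1}
\emph{(i)} A Banach space fails the correction property if it has a complemented
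subspace isomorphic to $\ell_p$ with $1\le p<\infty$, $p\ne2$. In particular, no
equivalent norm on $L_p[0,1]$ has the property for these $p$.

\emph{(ii)} For every $\eta>0$, some space $(1+\eta)$-isomorphic to $\ell_2$
fails the correction property.
\end{corollary}

\begin{proof}
For (i), transfer the mappings of Theorem \ref{T1} by the isomorphism and divide
them by its distortion. Nonexpansive approximations, composed with the
projection, would give approximations in $\ell_p$ with bounded Lipschitz
constants. For (ii), take $\ell_2(\ell_s^2)$ with $s\ne2$ close to $2$.
\end{proof}

The next theorem needs no direct sum structure.

\begin{theorem}\label{T2}
Let $X$ have nontrivial type. Suppose that $X$ fails to have some type less than
$2$ or some cotype greater than $2$. Then there are a bounded closed convex
$C\subset X$ and a sequence of nearly nonexpansive affine mappings $T_n:C\to X$
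such that
\[ \liminf_{n\to\infty}\D_C(T_n,S_n)>0 \]
whenever each $S_n:C\to X$ is $n$-Lipschitzian. In particular, $X$ fails the
correction property.
\end{theorem}

\begin{proof}
Throughout the proof, $\zeta$ is a random sign.

\textbf{Step 1.} It suffices to find $c,K>0$ with the following property. For
every $\eta\in(0,1)$ and every closed subspace $Y\subset X$ of finite
codimension, there are $d$ and linear maps $J:\R^d\to Y$, $U:\R^d\to X$ and
$\Lambda:\R^d\to X^*$, with $J$ injective, such that
\begin{gather}
|x|-\eta\le\|Jx\|\le K,\qquad\|Ux\|\le K(|x|+\eta),\qquad\forall x\in2Q,
 \label{A}\\
\max_\e\|\Lambda\e\|\le K,\qquad\E\langle U\e,\Lambda\e\rangle\ge c,\qquad
\sum_i\|Je_i\|\,\|\Lambda e_i\|\le\eta.\label{B}
\end{gather}
Indeed, $\Theta=K^{-1}UJ^{-1}$ is then $2\eta$-nearly nonexpansive on $J(Q)$. If
an $L$-Lipschitzian $S$ has deviation $\delta$ from $\Theta$, Lemma \ref{edge}
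gives
\begin{equation}\label{far}
c/K-K\delta\le\E\langle SJ\e,\Lambda\e\rangle\le L\eta .
\end{equation}

Choose such data $J_n,\Theta_n$ successively, with $\eta=(n+1)^{-2}$, and put
$C_n=J_n(Q)$. After the $n$th choice, take finitely many norm-one functionals
which norm the span of $C_1,\dots,C_n$ within a factor $2$. Make all later
choices inside their kernels. The coordinate projections $P_n$ on the closed span
of all the $C_n$ then have norm at most $4$.

Let $C$ be the closed convex hull of $\bigcup_nC_n$, and put
$T_n=\frac14\Theta_nP_n$. This is a sequence of nearly nonexpansive mappings on
$C$. Applying \eqref{far} to $4S_n$ on $C_n$, we get
$\liminf_n\D_C(T_n,S_n)\ge c/(4K^2)$.

\textbf{Step 2.} Suppose that the supremum $p$ of the types of $X$ is less than
$2$. The subspace $Y$ has the same types as $X$. By Lemma \ref{local}(a), for all
$m$ and $d$ there is a linear map $\iota:L_p(\Omega)\to Y$ with
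$\|f\|_p\le\|\iota f\|\le2\|f\|_p$. Put $J=\gamma_p^{-1}\iota V$, and take
$U,\Lambda$ from Lemma \ref{local}(d).

For large $m$, \eqref{cV} gives \eqref{A} with $K=\max\{6,K_0\}$. The first two
conditions of \eqref{B} hold with $c=1$. By \eqref{micro}, the sum in \eqref{B}
is $O(d^{1/2-1/p})$, so it is at most $\eta$ for large $d$.

\textbf{Step 3.} Suppose now that $X$ fails some cotype greater than $2$. Then
the supremum $p$ of the types of $X^*$ is less than $2$. For every $N$ there is
$u:\ell_2^N\to X^*$ with
\[
\tfrac12\|z\|_{p,N}\le\|uz\|\le\|z\|_{p,N},\qquad
\|z\|_{p,N}:=\Big(\frac1N\sum_k|z_k|^p\Big)^{1/p}.
\]
In particular, $\|u\|\le N^{-1/2}$ and $\ell(u)\ge\gamma_1/2>1/3$. Put
$c=1/(9K_0)$, and let $q$ be as in Lemma \ref{local}. We claim that for large $N$
there is $v:\ell_2^N\to X$ such that
\begin{equation}\label{v}
\ell(v)\le1,\qquad\|v\|\le N^{-1/(4q)},\qquad
\sum_k\langle ve_k,ue_k\rangle\ge2c .
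\end{equation}

Lemma \ref{local}(c) gives $v_0$ with $\ell(v_0)\le1$ for which the last sum is
at least $3c$. Take a maximal orthonormal family $z_1,\dots,z_l$ with
$\|v_0z_j\|>N^{-1/(4q)}$. Since $X$ has cotype $q$, we have $l=O(N^{1/4})$. Let
$P$ be the orthogonal projection onto the complement of this family, and put
$v=v_0P$. The first two conditions in \eqref{v} hold. The sum in \eqref{v} is a
trace, and it has changed by $\sum_j\langle v_0z_j,uz_j\rangle$. The absolute
value of this is at most $lN^{-1/2}\to0$, which proves the claim.

\textbf{Step 4.} We construct the maps in the situation of Step 3. Fix $m$ so
that $\|Vx\|_{q+1}\le\gamma_{q+1}|x|+\eta$ on $2Q$ for all $d$. Then fix $d$ so
that $4\sqrt d\,\|Ve_1\|_p\le\eta$, which is possible by \eqref{micro}. By Lemma
\ref{local}(a), choose $J:\R^d\to Y$ with $|x|\le\|Jx\|\le2|x|$.

Let $\omega_1,\dots,\omega_N$ be independent random points of $\Omega$, and set
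\[ \xi(x)=\big((Vx)(\omega_k)\big)_{k\le N},\qquad Ux=v\xi(x),\qquad
\Lambda x=u\xi(x). \]
For $x\in2Q$, the coordinates of $\xi(x)$ are independent, identically
distributed, symmetric and bounded by $2\sqrt m$. We now let $N\to\infty$.

We have $\|V\e\|_p\le\|V\e\|_2=1$. By the law of large numbers, with probability
tending to one,
\[ \max_\e\|\Lambda\e\|\le2,\qquad\|\Lambda e_i\|\le2\|Ve_1\|_p\quad(i\le d). \]
These bounds give the first and third conditions of \eqref{B}.

Next, Lemmas \ref{local}(b) and \ref{var} and \eqref{v} show that, for each
$x\in2Q$,
\begin{equation}\label{mom}
(\E\|Ux\|^2)^{1/2}\le K_0(\gamma_{q+1}|x|+\eta),\qquad
\operatorname{Var}\|Ux\|\to0 .
\end{equation}
Fix a finite $\eta$-net of $2Q$ for the supremum norm which contains the vertices
of $Q$. With probability tending to one, $\|Ux\|\le K_0(\gamma_{q+1}|x|+2\eta)$
on this net. Since $\|U(x-y)\|\le\|x-y\|_\infty\max_\e\|U\e\|$, this implies
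\eqref{A} with a constant $K$ depending only on $K_0$ and $q$.

Finally, let $\tau=\E_\e\langle U\e,\Lambda\e\rangle$, a function of
$\omega_1,\dots,\omega_N$. For fixed $\e$, the coordinates of $\xi(\e)$ are
uncorrelated, centered and of variance one. Hence $\E\tau\ge2c$ by \eqref{v}.
Also $\|\Lambda\e\|\le\sqrt m$ always, so \eqref{mom} bounds $\E\tau^2$
independently of $N$. From
\[ c\le\E\,\tau\mathbf 1_{\{\tau\ge c\}}
\le(\E\tau^2)^{1/2}\,\mathbb P(\tau\ge c)^{1/2} \]
we see that $\mathbb P(\tau\ge c)$ stays away from zero. For large $N$, some
choice of the $\omega_k$ therefore satisfies all of \eqref{A} and \eqref{B}.
\end{proof}

We turn to Hilbert spaces, where the optimal deviation can be computed. For a
continuous, concave, nondecreasing $\psi:[0,\infty)\to[0,\infty)$ and $R>0$,
define $\Delta_\psi(R)\ge0$ by
\[
\Delta_\psi(R)^2=\sup_{\lambda\ge0}\Big\{\frac12\int_0^\infty
e^{-t}\,\psi\big(2R^2(1-e^{-\lambda t})\big)\,dt-\lambda R^2\Big\}.
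\]

\begin{theorem}\label{T3}
Let $C\subset H$ lie in a closed ball of radius $R$, and let $T:C\to H$ satisfy
\begin{equation}\label{mod}
\|Tx-Ty\|^2\le\psi(\|x-y\|^2),\quad\forall x,y\in C.
\end{equation}
Then there is a nonexpansive $S:H\to H$ with $\D_C(T,S)\le\Delta_\psi(R)$.

If $H$ is infinite-dimensional, $C$ is the whole ball and $\psi$ is a Bernstein
function, then some $T$ satisfying \eqref{mod} has $\D_C(T,S)\ge\Delta_\psi(R)$
for every nonexpansive $S$.
\end{theorem}

\begin{proof}
We may assume that the ball is centered at $0$.

\textbf{Step 1.} Let $x_1,\dots,x_N$ be distinct points of $C$, and put
$\tau_i=Tx_i$. For a probability vector $\mu$ and weights $w_{ij}=w_{ji}\ge0$, let
\[
M(\mu,w)=\inf_{s\in H^N}\Big\{\sum_i\mu_i\|s_i-\tau_i\|^2
+\sum_{i<j}w_{ij}\big(\|s_i-s_j\|^2-\|x_i-x_j\|^2\big)\Big\}.
\]
Suppose that all $\mu_i>0$. On $L_2(\mu;H)$ consider the nonnegative self-adjoint
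operator
\[ (Af)_i=\mu_i^{-1}\sum_jw_{ij}(f_i-f_j). \]
It satisfies $\langle Af,f\rangle=\sum_{i<j}w_{ij}\|f_i-f_j\|^2$. The matrix
$e^{-tA}$ is stochastic, and $\pi_t(i,j)=\mu_i(e^{-tA})_{ij}$ is a symmetric
probability on pairs. Hence
\[ \E_{\pi_t}\|f_i-f_j\|^2=2\langle(I-e^{-tA})f,f\rangle . \]
The infimum defining $M$ is attained at $s=(I+A)^{-1}\tau$ and equals
$\langle A(I+A)^{-1}\tau,\tau\rangle-\langle Ax,x\rangle$. Since
$A(I+A)^{-1}=\int_0^\infty e^{-t}(I-e^{-tA})\,dt$, we obtain
\begin{equation}\label{M}
M(\mu,w)=\frac12\int_0^\infty e^{-t}\,\E_{\pi_t}\|\tau_i-\tau_j\|^2\,dt
-\langle Ax,x\rangle .
\end{equation}

\textbf{Step 2.} We show that $M(\mu,w)\le\Delta_\psi(R)^2$. Put
$\lambda=\langle Ax,x\rangle/R^2$. The spectral measure of $x=(x_i)$ for $A$ has
mass at most $R^2$. Add an atom at $0$ to make the mass equal to $R^2$. Jensen's
inequality then gives
\[ \E_{\pi_t}\|x_i-x_j\|^2\le2R^2(1-e^{-\lambda t}). \]
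By \eqref{mod} and the concavity and monotonicity of $\psi$, it follows that
$\E_{\pi_t}\|\tau_i-\tau_j\|^2\le\psi(2R^2(1-e^{-\lambda t}))$. Now \eqref{M}
gives the claim.

If some $\mu_i$ vanish, add $\eta>0$ to every $\mu_i$ and normalize. This gives
$M(\mu,w)\le(1+N\eta)\Delta_\psi(R)^2$, and we let $\eta\to0$.

\textbf{Step 3.} Minimize $\max_i\|s_i-\tau_i\|^2$ subject to
$\|s_i-s_j\|^2\le\|x_i-x_j\|^2$ for $i<j$, with the $s_i$ in the span of the
$\tau_i$. This is a finite-dimensional convex problem, and a constant $s$ is
strictly feasible. By Lagrange duality its value equals $M(\mu,w)$ for some
$\mu,w$. So the required approximation exists on every finite subset of $C$.

The product of the closed balls with centers $Tx$, $x\in C$, and radius
$\Delta_\psi(R)$ is compact in the product of the weak topologies. The
constraints are closed in this topology. Hence the approximation exists on $C$,
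and Kirszbraun's theorem extends it to $H$.

\textbf{Step 4.} We prove sharpness. Composing with an orthogonal projection, we
may assume that $H=\ell_2$. Let $\Sigma_d=\{\pm R/\sqrt d\}^d$, placed in the
first $d$ coordinates. Choose orthonormal vectors $b_x$ for the countably many
$x\in\bigcup_d\Sigma_d$, and put $b_x=0$ for all other $x$. With $\Phi$ from
Lemma \ref{sch}, let
\[ Tx=\big(\Phi x,\sqrt{\psi(0)/2}\,b_x\big)\in\ell_2\oplus_2\ell_2\cong H. \]
Then \eqref{mod} holds, with equality for distinct points of $\Sigma_d$.

Fix $\lambda>0$. Take $\mu$ uniform on $\Sigma_d$, and give each edge of
$\Sigma_d$ the weight $\lambda2^{-d-1}$. Then $Ax=\lambda x$. Under $\pi_t$, the
coordinates of the two points disagree independently, each with probability
$(1-e^{-\lambda t})/2$. As $d\to\infty$ with $t>0$ fixed, the two points are
distinct with probability tending to one, and their squared distance tends in
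probability to $2R^2(1-e^{-\lambda t})$. By \eqref{M} and dominated convergence,
$M(\mu,w)$ tends to the expression in braces that defines $\Delta_\psi(R)^2$.

Every nonexpansive $S$ satisfies $\D_C(T,S)^2\ge M(\mu,w)$, as we see by taking
$s_i=Sx_i$. The supremum over $\lambda>0$ completes the proof.
\end{proof}

\begin{corollary}\label{C2}
Let $H$ be infinite-dimensional. The least $\Delta$ such that every $a$-nearly
nonexpansive mapping from a ball of radius $R$ into $H$ has deviation at most
$\Delta$ from some nonexpansive mapping is given by
\[
\Delta^2=\frac{a^2}2+\max_{\lambda\ge0}\Big\{\sqrt2\,aR\int_0^1
\sqrt{1-u^\lambda}\,du-\frac{R^2\lambda^2}{1+\lambda}\Big\}.
\]
In particular, $\Delta\sim\sqrt3\,(\pi a^2R/32)^{1/3}$ as $a/R\to0$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{T3} to the Bernstein function $\psi(s)=(\sqrt s+a)^2$ and
substitute $u=e^{-t}$. As $a/R\to0$, the maximizing $\lambda$ tends to zero and
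the integral is $\frac12\sqrt{\pi\lambda}\,(1+O(\lambda))$. The function
$aR\sqrt{\pi\lambda/2}-R^2\lambda^2$ has its maximum $3R^2\lambda^2$ at
$\lambda^3=\pi a^2/(32R^2)$.
\end{proof}

These corrections may destroy fixed points. In \cite{KO} the common fixed point
set is convex, because it is the fixed point set of the nonexpansive limit. Our
last theorem keeps such a set, even when it is unbounded.

\begin{theorem}\label{T4}
Let $C\subset H$ and let $T:C\to H$ be $a$-nearly nonexpansive. Let $\mathcal F$
be a convex set of fixed points of $T$, and let $z_0\in\mathcal F$. Then there is
a nonexpansive $S:H\to H$ which fixes every point of $\mathcal F$ and satisfies
\[ \|Sx-Tx\|\le\tfrac72\sqrt{a(\|x-z_0\|+a)},\quad\forall x\in C. \]
The order $\sqrt a$ cannot be improved, even for $C=H=\R^2$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Fix $x\in C\setminus\mathcal F$. Put $u=Tx-x$ and
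$\rho_x=\|x-z_0\|$, so that $\|u\|\le2\rho_x+a$. For $z\in\mathcal F$, squaring
$\|Tx-z\|\le\|x-z\|+a$ gives
\[ \min_{\|w\|\le a}2\langle u-w,x-z\rangle\le a^2-\|u\|^2 . \]
The inner product is affine in $z$ and in $w$, and the ball is weakly compact. By
the minimax theorem, a single $w$ with $\|w\|\le a$ satisfies this inequality for
all $z\in\mathcal F$. Put $Ux=Tx-w$. Then, for all $z\in\mathcal F$,
\[
\|Ux-z\|^2-\|x-z\|^2\le\|u-w\|^2+a^2-\|u\|^2\le4a(\rho_x+a).
\]

\textbf{Step 2.} Put $Uz=z$ on $\mathcal F$. For $x,y\in C\setminus\mathcal F$ we
have $\|Ux-Uy\|\le\|x-y\|+3a$, and so
\[ \|Ux-Uy\|^2\le\|x-y\|^2+6a(\rho_x+\rho_y)+9a^2 . \]
Thus Lemma \ref{lift} applies, with $h=0$ on $\mathcal F$ and
$h(x)^2=6a(\rho_x+a)$ elsewhere. The resulting $S$ fixes $\mathcal F$ and
satisfies $\|Sx-Tx\|\le a+h(x)$. Since $1+\sqrt6<7/2$, the bound follows.

\textbf{Step 3.} For $0<a\le1/8$, define on $\R^2$
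\begin{equation}\label{ex}
T(s,t)=\big(s,\ \min\{|t|/2,\sqrt{2a|s|}\}\big).
\end{equation}
The square of the increment of the second coordinate is at most
$(t-t')^2+2a|s-s'|$, so $T$ is $a$-nearly nonexpansive. Its fixed point set is
the horizontal axis.

Let $S$ be nonexpansive and fix this axis. Letting $z\to\pm\infty$ along the axis
in $\|Sx-z\|\le\|x-z\|$, we see that $S$ preserves the first coordinate. Hence
$S(0,1)$ and $S(1,1)$ have the same second coordinate. For $T$ these coordinates
are $0$ and $\sqrt{2a}$. So the deviation on these two points is at least
$\sqrt{a/2}$.
\end{proof}

\begin{remark}\rm
The results compare with earlier work as follows.
\begin{enumerate}
\item Let the $T_n$ in \eqref{iter} be self-mappings of a closed convex
$C\subset H$, with a nonempty convex set of common fixed points. Theorem
\ref{T4} gives nonexpansive self-mappings $P_CS_n$ which fix this set. On bounded
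sets, substituting them for $T_n$ changes a step of \eqref{iter} by
$O(\sqrt{a_n})$. This is $o(\alpha_n)$ when $a_n=o(\alpha_n^2)$.

The hypotheses of \cite{KO} do not allow such a replacement in general. Take
\eqref{ex} with $a_n=1/(8n)$, and let $\alpha_n=n^{-1/2}$ and $\beta_n=0$. The
$T_n$ tend to the projection onto the axis, and $\D_B(T_n,T_{n+1})=O(n^{-3/2})$.
So the conditions of \cite[Theorem 1]{KO} on $T_n,\alpha_n,\beta_n$ hold. Yet
every correction that keeps the fixed points has deviation at least $\alpha_n/4$
on $\{(0,1),(1,1)\}$.

\item Theorem \ref{T3} also gives the exact constant in the approximation of
H\"older mappings, a topic of \cite[Chapter 2]{BL}. Let $H$ be
infinite-dimensional and $0<\alpha<1$. Apply the theorem to $T/L$, put
$s=2R^2\lambda$ and let $R\to\infty$, using compactness as in Step 3 of its
proof. The worst-case distance from the mappings $T:H\to H$ with
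$\|Tx-Ty\|\le\|x-y\|^\alpha$ to the $L$-Lipschitzian mappings is then
\[ \Big(\tfrac12\max_{s\ge0}\{\Gamma(1+\alpha)s^\alpha-L^2s\}\Big)^{1/2}. \]
Lemma \ref{lift} gives this bound only with $1$ in place of
$\Gamma(1+\alpha)<1$.

\item Some hypothesis such as nontrivial type is needed in Theorem \ref{T2},
because $\ell_\infty$ has the correction property. We have not determined whether
a space of nontrivial type with the correction property must be isomorphic to a
Hilbert space. By Corollary \ref{C1}(ii), the converse is false.
\end{enumerate}
\end{remark}

\end{document}
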